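# Approximating the Global Error Bound Constant of the Extended Vertical LCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Chen and Xiu gave computable error bounds for the extended vertical linear complementarity problem under two conditions on the blocks: a spectral radius condition and strict row diagonal dominance. We ask how close a bound computable in polynomial time can come to the best constant, for $n\times n$ blocks with positive diagonals and the maximum norm. For two blocks satisfying both conditions, we give a randomized bound within a factor $192n$. We also give a deterministic bound within a factor $O(n\log^2n)$ if the two diagonals agree, and $O(n^2\log^2n)$ in general. The factor $n^{1-\varepsilon}$ is NP-hard to achieve for this class. If either condition is dropped, or a third block is allowed, even the factor $2^{n^{1-\varepsilon}}$ is NP-hard to achieve.

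**Key words.** Global error bound; extended vertical LCP; row $\mathcal W$-property; approximation algorithm.

## 1 Introduction

Let $\mathbf M=(M_0,\dots,M_k)$ and $\mathbf q=(q_0,\dots,q_k)$, where $M_j\in\mathbb R^{n\times n}$ and $q_j\in\mathbb R^n$. The extended vertical linear complementarity problem (EVLCP) asks for a zero of

$$r(x)=\min(M_0x+q_0,\dots,M_kx+q_k).$$

The standard LCP is the case $k=1$, $M_0=I$, $q_0=0$. By a theorem of Gowda and Sznajder [7], there is exactly one solution $x^*$ for every $\mathbf q$ precisely when $\mathbf M$ has the row $\mathcal W$-property. This means that only $x=0$ satisfies $\min_jM_jx\le0\le\max_jM_jx$.

Building on the LCP bounds of Mathias and Pang [11] and Chen and Xiang [2], Zhang, Chen and Xiu [15] proved under this property that

$$\|x-x^*\|\le\beta(\mathbf M)\|r(x)\|,\qquad \beta(\mathbf M)=\max\|[(I-D)M_j'+DM_l']^{-1}\|. \tag{1.1}$$

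The maximum is over diagonal matrices $0\le D\le I$ and pairs of blocks of all row rearrangements $\mathbf M'$ of $\mathbf M$. A row rearrangement permutes, for each $i$, the $i$th rows among the blocks. We use the maximum norm throughout.

Dussault and Gilbert [3] showed that, for two matrices whose rowwise convex combinations are all nonsingular, the maximum over $D$ is attained at a matrix of zeros and ones. Hence

$$\beta(\mathbf M)=\max\{\|A^{-1}\|:\ A\text{ is a row representative of }\mathbf M\}, \tag{1.2}$$

where a row representative takes each row from the corresponding row of some block. No smaller constant works for all $\mathbf q$. Indeed, if $\mathbf q$ is $0$ on the rows chosen for $A$ and $1$ elsewhere, then $x^*=0$ and $r(x)=Ax$ near $0$.

Formula (1.2) involves $(k+1)^n$ matrices. Suppose that the diagonal part $\Lambda_j$ of each $M_j$ is positive, and put

$$P_j=I-\Lambda_j^{-1}M_j,\qquad E=\max(|P_0|,\dots,|P_k|).$$

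It is shown in [15, Theorems 4.3 and 4.4] that each of the following conditions implies the row $\mathcal W$-property and gives a computable bound.

**(SR)** The spectral radius satisfies $\rho(E)<1$. In this case
$$\beta(\mathbf M)\le\|(I-E)^{-1}\max_j\Lambda_j^{-1}\|. \tag{1.3}$$

**(DD)** Every block is strictly row diagonally dominant. In this case
$$\beta(\mathbf M)\le1\big/\min_{i,j}\big(\Lambda_j(e-|P_j|e)\big)_i. \tag{1.4}$$

Wu and Wang [13] derived the same two bounds without row rearrangements. Both bounds ignore the signs of the entries. Every such bound can exceed $\beta(\mathbf M)$ by an arbitrarily large factor, even when $n=3$, $k=1$ and both conditions hold (Section 5).

This leads to our question: *on these classes, how accurate can a computable error bound be?* Call $\hat\beta$ an *estimate with factor $f$* if $\beta(\mathbf M)\le\hat\beta\le f\beta(\mathbf M)$. The table gives our results. In it, $\varepsilon\in(0,1)$ and the integer $c\ge1$ are arbitrary constants, and $\kappa\le n$ counts the indices with $(M_0)_{ii}\ne(M_1)_{ii}$.

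| Blocks | Assumed | Factor achieved in polynomial time | NP-hard factor |
|---|---|---|---|
| $k=1$ | (SR) and (DD) | $192n$, randomized; $O((\kappa+1)n\log^2n)$, deterministic | $n^{1-\varepsilon}$ |
| $k=1$ | (SR) | | $2^{n^{1-\varepsilon}}$ |
| $k=1$ | (DD) | | $2^{n^c}$ |
| $k\ge2$ | (SR) and (DD) | | $2^{n^c}$ |

Unless P = NP, a polynomial factor is therefore available only in the first row. Row rearrangement carries (1.3) and (1.4) from two blocks to any number, but the accuracy guarantee is already lost at three.

The closest earlier complexity results that we know are the following. Zamani and Hladík [14] proved that exact computation of the error constant is NP-hard for absolute value equations, which are EVLCPs with $k=1$. Li, Liu and You [10] proved APX-hardness for Lipschitz constants of parametric quadratic programs. Fu [5] proved strong inapproximability for the real structured singular value. We know of no earlier polynomial-time estimate for the class in the first row with a factor depending only on $n$.

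In Section 2, we express $\beta(\mathbf M)$, up to a factor two, through a random walk whose arcs carry linear equations over $\mathbb F_2$. Section 3 gives the algorithms, Section 4 the hardness results, and Section 5 two examples. Several of the tools are classical:

- inverses are represented by random walks, as in [4];
- equations are sampled and progress is measured by their rank, as in [1, 8];
- randomness is removed by reducing the support of a distribution, as in [9], together with the Rademacher–Menshov maximal inequality.

The contrast between linear equations and one-in-three constraints goes back to Schaefer [12].

We write $N=\{1,\dots,n\}$ with $n\ge2$, $e$ for the vector of ones, $e_b$ for the $b$th unit vector, and $\beta=\beta(\mathbf M)$. Absolute values, maxima and inequalities are entrywise. A subscript $V\subseteq N$ denotes a principal submatrix or a subvector. All blocks have positive diagonals. Algorithms take rational input, and running time is counted in bit operations.

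## 2 Sign configurations

In Sections 2 and 3, we assume that $k=1$ and that both (SR) and (DD) hold.

A *configuration* is a pair $\omega=(\sigma,y)\in\mathbb F_2^n\times\mathbb F_2^n$. The vector $y$ selects the representative $A_y$ whose $i$th row comes from $M_{y_i}$. The vector $\sigma$ assigns the sign $(-1)^{\sigma_i}$ to index $i$. Define

$$Q^\omega_{il}=\max\{0,(-1)^{\sigma_i+\sigma_l}(P_{y_i})_{il}\},\qquad w^\omega_i=\frac1{(M_{y_i})_{ii}},$$

$$\tau(\omega)=\|(I-Q^\omega)^{-1}w^\omega\|,\qquad T=\max_\omega\tau(\omega).$$

By (DD), the row sums of $Q^\omega$ are less than one, so $(I-Q^\omega)^{-1}\ge0$.

**Lemma 2.1** *For every $y$, $\ \|A_y^{-1}\|\le\max_\sigma\tau(\sigma,y)\le2\|A_y^{-1}\|$. Consequently, $\beta\le T\le2\beta$.*

**Proof:** Write $A_y=\Lambda(I-P)$, where $\Lambda$ is its diagonal part, and let $w=\Lambda^{-1}e$. Suppose that $\|A_yx\|\le1$. Choose $\sigma$ with $(-1)^{\sigma_i}x_i=|x_i|$, and let $Q=Q^{(\sigma,y)}$. Multiplying row $i$ of $x=Px+\Lambda^{-1}A_yx$ by $(-1)^{\sigma_i}$ gives $|x|\le Q|x|+w$. Hence $|x|\le(I-Q)^{-1}w$, which proves the first inequality.

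Now let $\sigma$ be arbitrary and $S=\operatorname{diag}((-1)^{\sigma_i})$. Then $SPS=Q-R$, where $Q=Q^{(\sigma,y)}$, $R\ge0$ and $(Q+R)e\le e$. Thus $(I-Q)^{-1}Re\le e$. The vector $x=SA_y^{-1}Se$ satisfies $(I-Q+R)x=w$, so

$$\|(I-Q)^{-1}w\|=\|x+(I-Q)^{-1}Rx\|\le2\|x\|\le2\|A_y^{-1}\|.\qquad\square$$

**Remark 2.1** If $M_0=I$ and $M_1$ has unit diagonal, then $Q^{(\sigma,y)}\le Q^{(\sigma,e)}$ and $w^\omega=e$. Lemma 2.1 then gives $\|M_1^{-1}\|\le\beta\le2\|M_1^{-1}\|$. The hard instances in Section 4 also have unit diagonals, so under (DD) their difficulty comes from having more than one nontrivial block.

We next define a directed multigraph on $N$. For $i\ne l$, put $p_j=(P_j)_{il}$, and let $\epsilon_j=0$ if $p_j\ge0$ and $\epsilon_j=1$ otherwise. There are at most two arcs from $i$ to $l$, each with a weight and with equations over $\mathbb F_2$.

- If $p_0p_1\neq0$, there is an arc of weight $\min(|p_0|,|p_1|)$ with the equation $\sigma_i+\sigma_l=\epsilon_0+(\epsilon_0+\epsilon_1)y_i$.
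- If $|p_j|>|p_{1-j}|$, there is an arc of weight $|p_j|-|p_{1-j}|$ with the equations $y_i=j$ and $\sigma_i+\sigma_l=\epsilon_j$.

Let $p_a$ be the weight of arc $a$, and let $\Omega_a$ be the affine subspace defined by its equations. We say that $\omega$ *satisfies* $a$ if $\omega\in\Omega_a$, and *violates* $a$ otherwise. The arcs from $i$ to $l$ have total weight $E_{il}$, and those satisfied by $\omega$ have total weight $Q^\omega_{il}$. This construction uses $k=1$: every function of the single bit $y_i$ is affine.

**Definition 2.1** A nonempty affine subspace $\Omega\subseteq\mathbb F_2^{2n}$ *settles* the arc $a$ if $\Omega\subseteq\Omega_a$. Let $Q^\Omega_{il}$ be the total weight of the settled arcs from $i$ to $l$, and put

$$w^\Omega=\max_{\omega\in\Omega}w^\omega,\qquad\tau(\Omega)=\|(I-Q^\Omega)^{-1}w^\Omega\|.$$

Given equations for $\Omega$, these quantities can be computed in polynomial time by Gaussian elimination.

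**Lemma 2.2** *(a) Every nonempty affine subspace $\Omega$ satisfies $\tau(\Omega)\le4\beta$.*

*(b) Suppose that an affine subspace is successively intersected with sets $\Omega_a$, for arcs with both ends in $V$, and remains nonempty. Then it shrinks at most $2|V|-1$ times.*

**Proof:** (a) Each bit $y_i$ is either constant on $\Omega$ or takes both values equally often. Hence $w^\Omega$ is at most twice the average of $w^\omega$ over $\Omega$. Since $Q^\Omega\le Q^\omega$ for $\omega\in\Omega$, we get $\tau(\Omega)\le2T\le4\beta$.

(b) The linear parts of the added equations lie in the span of the forms $y_i$ and $\sigma_i+\sigma_l$ with $i,l\in V$. This span has dimension $2|V|-1$. The rank of the added linear parts grows whenever the subspace shrinks and remains nonempty. $\square$

We use two random walks. At node $i$, the *$\omega$-walk* takes each outgoing arc $a$ satisfied by $\omega$ with probability $p_a$, and stops with the remaining probability. If each visit to a node $l$, including the initial one, earns $w_l$, then its expected total earning from $i$ is $((I-Q^\omega)^{-1}w)_i$.

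By (SR), the vector $v=(I-E)^{-1}e$ is positive and $Ev<v$. The *scaled walk* takes any arc $a$ from $i$ to $l$ with probability

$$\hat p_a=p_av_l/v_i,$$

and stops with the remaining probability. It does not depend on a configuration, so an algorithm can simulate it.

To compare the two walks, call $\lfloor\log_2v_i\rfloor$ the *level* of $i$. For each level $\ell$ that occurs, define the *window*

$$V_\ell=\{i:2^{\ell-1}\le v_i<2^{\ell+2}\}.$$

Each node lies in at most three windows, so $\sum_\ell|V_\ell|\le3n$. We divide the $\omega$-walk into *phases*. A phase beginning at a node of level $\ell$ has level $\ell$ and lasts while the walk stays in $V_\ell$. The first node visited outside $V_\ell$ begins the next phase.

**Lemma 2.3** *For every $\omega$, starting node and level $\ell$, the expected number of phases of level $\ell$ is at most $4$.*

**Proof:** Since $Q^\omega v\le v$, the value of $v$ along the walk, taken to be zero after stopping, is a nonnegative supermartingale. From node $i$, the walk therefore reaches $\{l:v_l\ge\lambda\}$ with probability at most $v_i/\lambda$.

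It follows that a phase of level $\ell$ leaves its window upward with probability $\alpha\le1/2$. After a downward exit, the walk returns to level $\ell$ with probability at most $1/2$. Thus another phase of level $\ell$ occurs with probability at most $\alpha+(1-\alpha)/2\le3/4$. Summing the geometric series proves the lemma. $\square$

## 3 Global error bounds for $k=1$

Both algorithms use the following operation. Let $i\in V\subseteq N$, and let $\Omega$ be a nonempty affine subspace. A *step in $V$* from the state $(i,\Omega)$ follows the scaled walk until it stops or first takes an arc not settled by $\Omega$. Taking an arc that leaves $V$ counts as stopping. If the step ends with an unsettled arc $a$ from $t$ to $l$ inside $V$, the new state is $(l,\Omega\cap\Omega_a)$. This happens with probability

$$\big((I-Q^\Omega_V)^{-1}\big)_{it}\,p_a\,v_l/v_i. \tag{3.1}$$

So the distribution of a step is computable in polynomial time, however long the walk itself may be.

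A *trial from $b$* starts at $(b,\mathbb F_2^{2n})$ and takes steps in $N$ until the walk stops or the subspace becomes empty. It records $\tau(\Omega)$ for every nonempty subspace that it meets. By Lemma 2.2(b), it takes at most $2n$ steps.

**Theorem 3.1** *Suppose that $\mathbf M=(M_0,M_1)$ satisfies (SR) and (DD), and let $0<\delta<1$. Perform $\lceil64\ln(1/\delta)\rceil$ independent trials from every node, and let $U$ be the largest recorded value. Then $\hat\beta=48nU$ always satisfies $\hat\beta\le192n\beta$. With probability at least $1-\delta$, it also satisfies $\hat\beta\ge\beta$, and hence*

$$\|x-x^*\|\le\hat\beta\,\|r(x)\|\qquad\text{for all }\mathbf q\text{ and }x.$$

**Proof:** The first assertion follows from Lemma 2.2(a). For the second, choose $\omega$ and a starting node for which the $\omega$-walk, with earnings $w^\omega$, has expected total earning $T$.

Set $\Omega=\mathbb F_2^{2n}$ at the beginning of each phase. Intersect it with $\Omega_a$ whenever the walk takes an arc $a$ within that phase. Then $\omega\in\Omega$ at all times. Call a maximal part of a phase on which $\Omega$ is constant a *stage*. By Lemmas 2.2(b) and 2.3, the expected number of stages is at most

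$$\sum_\ell4\cdot2|V_\ell|\le24n.$$

Within a stage the walk uses only settled arcs, and $w^\omega\le w^\Omega$. Given the past, the expected earning of a stage is therefore at most $\tau(\Omega)$.

Call a stage *long* if $\tau(\Omega)\ge T/(48n)$, and let $p$ be the probability that a long stage occurs. The expected earning before the first long stage is at most $24n\cdot T/(48n)=T/2$. From the beginning of that stage onward, the conditional expected earning is at most $T$. Thus $T\le T/2+pT$, and $p\ge1/2$.

Let $\pi_b$ be the probability that a phase beginning at $b$ contains a long stage. Lemma 2.3 gives $p\le4\sum_b\pi_b$, so $\sum_b\pi_b\ge1/8$.

The number $\pi_b$ is a sum of products $\prod p_a$ over paths from $b$ that remain in its window and end where the first long stage begins. None of these paths extends another. Such a path ends at a node $l$ with $v_l/v_b\ge1/4$, and the scaled walk follows it with probability $(v_l/v_b)\prod p_a$. Hence a trial from $b$ records a value of at least $T/(48n)$ with probability at least $\pi_b/4$.

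To sample with fair coins, round the probabilities (3.1) down to dyadic numbers with relative error at most $1/(4n)$. Since $(1-1/(4n))^{2n}\ge1/2$, the success probability remains at least $\pi_b/8$. If one trial is run from each node, all of them fail with probability at most

$$\prod_b(1-\pi_b/8)\le\exp(-1/64).$$

After the stated number of repetitions, $48nU\ge T\ge\beta$ with probability at least $1-\delta$. $\square$

To verify a computed solution, one wants a bound that holds with certainty. There are exponentially many possible trials, and we do not know the maximizing configuration. We will keep polynomially many trials, weighted so that the joint distribution of every two steps is preserved. A maximal inequality shows that this is enough.

For $w\ge0$ and a nonempty affine subspace $\Omega_0$, put

$$T(w,\Omega_0)=\max_{\omega\in\Omega_0}\|(I-Q^\omega)^{-1}w\|.$$

**Proposition 3.1** *Given $w$ and $\Omega_0$, a number between $T(w,\Omega_0)$ and $O(n\log^2n)\,T(w,\Omega_0)$ can be computed in deterministic polynomial time. The implied constant is absolute.*

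**Proof:** *Reduction to windows.* Write $T_0=T(w,\Omega_0)$. Let $\hat Q^\Omega$ and $\hat Q^\omega$ be the matrices formed with the weights $\hat p_a$ in place of $p_a$. For a window $V$, define

$$\tau_V(\Omega)=\|(I-\hat Q_V^\Omega)^{-1}w_V\|,\qquad T_V=\max_{\omega\in\Omega_0}\tau_V(\{\omega\}).$$

Scaling multiplies entry $(i,l)$ of the inverse by $v_l/v_i$, which lies between $1/8$ and $8$ within a window. Together with Lemma 2.3, this gives

$$\tau_V(\Omega)\le T_V\le8T_0\quad(\emptyset\ne\Omega\subseteq\Omega_0),\qquad T_0\le32\sum_\ell T_{V_\ell}. \tag{3.2}$$

*The algorithm.* Do the following for every window $V$ and every $b\in V$. Let $K=2^h$ be the least power of two with $K\ge2|V|$. Consider histories of steps in $V$ starting from $(b,\Omega_0)$. A stopped walk moves to an extra node $\dagger$. Once a history has reached $\dagger$ or an empty subspace, its later steps are idle: they keep its position and use no arc. The *outcome* of step $t$ consists of the position $X_t$ and the unsettled arc used, if any. We put $X_0=b$.

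Maintain a probability distribution on histories, starting with the history of length zero. Repeat the following operations $K$ times.

1. Extend every history in the support by all possible next steps, with their exact probabilities. Record $\tau_V(\Omega)$ for each state from which a non-idle step is taken.
2. Reduce the support, preserving the joint distribution of the outcomes at every two times, equal or distinct.

The second operation imposes polynomially many linear equations with coefficients in $\{0,1\}$. A basic nonnegative solution has polynomial support and can be found in polynomial time. In each round, a common denominator of the weights is multiplied by polynomially many denominators from (3.1) and by one determinant of a zero-one matrix of polynomial order. Thus all bit lengths remain polynomial.

Let $U$ be the largest value recorded over all $V$ and $b$. By (3.2), $U\le8T_0$. We claim that

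$$T_V\le10(h+1)^2KU. \tag{3.3}$$

*One step.* We may assume that $T_V>0$. Choose $\omega\in\Omega_0$ and $b\in V$ such that $u=(I-\hat Q_V^\omega)^{-1}w_V$ satisfies $u_b=T_V$. Put $u_\dagger=0$ and $\eta=U/T_V$. For histories starting at this $b$, define

$$Y_t=u_{X_t}/T_V,\qquad Z_t=Y_t\cdot\mathbf 1\{\text{step }t\text{ ends with an arc violated by }\omega\}.$$

Then $0\le Y_t\le1$ and $Y_0=1$.

For any nonempty $\Omega$, whether or not it contains $\omega$, split the arcs satisfied by $\omega$ into settled and unsettled ones. The equation $u=w_V+\hat Q^\omega_Vu$ gives

$$u\le w_V+\hat Q^\Omega_Vu+g.$$

Here $g_i$ is the sum of $\hat p_au_l$ over the unsettled arcs $a$ from $i$ to nodes $l\in V$ that are satisfied by $\omega$. Multiplying by $(I-\hat Q_V^\Omega)^{-1}$ and using (3.1), we see that each extension satisfies

$$\mathbb E[Y_{t+1}-Z_{t+1}\mid\text{history up to }t]\ge Y_t-\eta. \tag{3.4}$$

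This also holds for idle steps. In particular, for $s\le t$,

$$\mathbb EY_{t+1}-\mathbb EZ_{t+1}\ge\mathbb EY_t-\eta,\qquad \mathbb E[Y_sY_{t+1}]\ge\mathbb E[Y_sY_t]-\eta. \tag{3.5}$$

Support reduction may destroy (3.4). It preserves (3.5), because each expectation there involves at most two times. Hence (3.5) holds for the final distribution, which we use from now on.

*All steps.* Summing the inequalities (3.5) gives

$$\sum_{t=1}^K\mathbb EZ_t\le K\eta,\qquad \mathbb E(Y_t-Y_s)^2\le\mathbb EY_t^2-\mathbb EY_s^2+2(t-s)\eta.$$

Since $Y_K^2\le Y_0^2$, the expected squared increments over the dyadic intervals of any one length sum to at most $2K\eta$. There are $h+1$ lengths, and each interval $[0,t]$ splits into dyadic intervals of distinct lengths. The Cauchy–Schwarz inequality therefore yields

$$\mathbb E\max_t(1-Y_t)^2\le2(h+1)^2K\eta.$$

By Markov's inequality,

$$\Pr(\min_tY_t<1/2)\le8(h+1)^2K\eta,\qquad\Pr(\max_tZ_t\ge1/2)\le2K\eta.$$

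Every history belongs to one of these two events. Otherwise it never reaches $\dagger$ and never ends a step with a violated arc. Its subspace then always contains $\omega$ and shrinks $K\ge2|V|$ times, contrary to Lemma 2.2(b). Thus $1\le10(h+1)^2K\eta$, which is (3.3).

Finally, $K\le4|V|$ and $h+1\le\log_2(8n)$. From (3.2) and (3.3),

$$T_0\le3840\,n\log_2^2(8n)\,U.$$

Since $U\le8T_0$, the right-hand side is the required number. $\square$

**Theorem 3.2** *Suppose that $\mathbf M=(M_0,M_1)$ satisfies (SR) and (DD), and that the two diagonals differ in $\kappa$ positions. Then an estimate of $\beta(\mathbf M)$ with factor $O((\kappa+1)n\log^2n)$ can be computed in deterministic polynomial time.*

**Proof:** Let $J$ be the set of these positions. Put $w_i=1/(M_0)_{ii}$ for $i\notin J$ and $w_i=0$ for $i\in J$. Then $w^\omega=w+\sum_{b\in J}e_b/(M_{y_b})_{bb}$, so

$$T\le T(w,\mathbb F_2^{2n})+\sum_{b\in J}\max_{j=0,1}T\big(e_b/(M_j)_{bb},\{y_b=j\}\big).$$

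Each of the $\kappa+1$ terms on the right is at most $T$. Estimate them by Proposition 3.1 and apply Lemma 2.1. $\square$

**Remark 3.1** Replacing $(M_j,q_j)$ by $(\Lambda_j^{-1}M_j,\Lambda_j^{-1}q_j)$ preserves the solution and both conditions, and makes $\kappa=0$. So the deterministic factor $O(n\log^2n)$ is available for every problem in this class if the residual is normalized in this way.

## 4 Hardness of approximation for $k\ge1$

We now show that the exponent of $n$ in Theorem 3.1, and in Theorem 3.2 with $\kappa=0$, cannot be lowered. We also show that each hypothesis is needed.

**Theorem 4.1** *Fix $0<\varepsilon<1$ and an integer $c\ge1$. Even for blocks with unit diagonals, it is NP-hard to compute an estimate of $\beta(\mathbf M)$ with factor*

*(a) $n^{1-\varepsilon}$, when $k=1$ and both (SR) and (DD) hold;*

*(b) $2^{n^{1-\varepsilon}}$, when $k=1$ and (SR) holds;*

*(c) $2^{n^c}$, when $k=1$ and (DD) holds;*

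*(d) $2^{n^c}$, when $k\ge2$ is fixed and both (SR) and (DD) hold.*

*A randomized polynomial-time algorithm achieving any of these factors with probability at least $2/3$ would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.*

**Proof:** We reduce from positive one-in-three satisfiability, which is NP-complete [12], [6, problem LO4]. An instance consists of $m$ triples, each of three distinct variables. It is solvable if some assignment of $\pm1$ gives exactly one $+1$ in each triple. We may assume that there are at most $3m$ variables.

We describe the blocks by listing the choices for each row of the system $x=Px+z$, that is, $Ax=z$ with $A=I-P$. A row with fewer than $k+1$ choices repeats one of them. By (1.2), $\beta$ is the largest $\|x\|$ over all choices and all $\|z\|\le1$.

*The gadget.* It has an input $t$ and a parameter $\gamma>0$. Each variable $i$ has a row with the two choices

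$$x_i=\pm\gamma t+z_i.$$

For a triple $C=\{i_1,i_2,i_3\}$, put

$$f_{C,j}=\tfrac13(2x_{i_j}-x_{i_1}-x_{i_2}-x_{i_3}),\qquad j=1,2,3.$$

The *ternary gadget* has one row for $C$, with the three choices $x_C=\gamma^2f_{C,j}+z_C$. The *binary gadget* instead has two rows, with the choices

$$x_{C'}-z_{C'}\in\{\gamma f_{C,1},\gamma f_{C,2}\},\qquad x_C-z_C\in\{\gamma x_{C'},\gamma^2f_{C,3}\}.$$

Both gadgets have the output row $x_o=(\gamma/m)\sum_Cx_C+z_o$, and at most $6m$ rows in total. For any choices, substitution gives

$$|x_o-\gamma^4\varphi t|\le(1+\gamma+\gamma^2+\gamma^3)\|z\|, \tag{4.1}$$

where $\varphi$ is the average of the selected forms $f_{C,j}$, evaluated at the signs chosen in the variable rows.

Each of these values is $\pm1$ or $\pm1/3$. It equals $1$ exactly when $i_j$ is the only positive variable of $C$. If the instance is solvable, we can therefore arrange $\varphi=1$. Conversely, if $|\varphi|=1$, the chosen signs or their negatives solve the instance. For an unsolvable instance, all choices give

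$$|\varphi|\le\mu:=1-\frac2{3m}.$$

If in addition $\gamma<1$ and $\|z\|\le1$, then

$$|x_o|\le\mu|t|+4,\quad\text{and all other entries in the gadget have modulus at most }|t|+3. \tag{4.2}$$

(a) Choose an integer $L$, polynomial in $m$, with $L^\varepsilon>126m^2$. Connect $L$ binary gadgets in a chain, each output being the next input. The first input is an extra variable with the row $x_0=z_0$. Then $n\le7mL$. The blocks are triangular in a common order, so $\rho(E)=0$. Taking $\gamma=1-1/(8L)$ ensures (DD).

For an unsolvable instance, (4.2) bounds every output by $6m$, so $\beta\le9m$. For a solvable one, take $\varphi=1$ in every gadget, with $z=1$ at the outputs and $z=0$ elsewhere. This gives

$$\beta\ge\sum_{s=0}^{L-1}\gamma^{4s}\ge L/2>9m\,n^{1-\varepsilon}.$$

(b) Use the same chain with $\gamma=2$, so that (SR) still holds. For a solvable instance, taking $z_0=1$ and all other $z_i=0$ gives $\beta\ge16^L$.

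For an unsolvable instance, (4.1) and $16\mu\ge16/3$ give $|x_o|+4\le16\mu(|t|+4)$ in each gadget. Its other entries have modulus at most $8|t|+7$. Starting from $|x_0|+4\le5$, we obtain $\beta\le8(16\mu)^L$. The ratio between the two cases is at least

$$\tfrac18\mu^{-L}\ge\tfrac18\exp\big(2L/(3m)\big)>2^{n^{1-\varepsilon}}.$$

(c), (d) Take one gadget and set $t=x_o$. Use the binary gadget for (c) and the ternary gadget for (d), with

$$\gamma=1-2^{-n^c}/(40m).$$

This number has polynomial bit length, and (DD) holds. In the ternary gadget, the choices for each row differ only in signs. Hence $Ee\le\gamma e$, and (SR) holds as well.

For an unsolvable instance, (4.2) gives $|x_o|\le6m$ and $\beta\le9m$. For a solvable one, $\varphi=1$ and $z=e_o$ give

$$\beta\ge\frac1{1-\gamma^4}\ge\frac1{4(1-\gamma)}=10m\,2^{n^c}.$$

In all four cases, an estimate with the stated factor decides whether the instance is solvable. $\square$

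**Remark 4.1** Two questions remain open. We do not know whether the factor $n^{1+o(1)}$ can be reached deterministically under (SR) and (DD) for two blocks with arbitrary positive diagonals. Nor do we know whether, for two blocks under (SR) alone, some factor depending only on $n$ is achievable in polynomial time.

## 5 Examples

The two pairs below satisfy (SR) and (DD), and their entries have the same absolute values. Let $0<a<1/2$ and

$$M_0=\begin{pmatrix}1&a&a\\a&1&a\\a&a&1\end{pmatrix}.$$

Reversing the off-diagonal signs in zero, one or two rows of $M_0$ gives a matrix whose inverse has norm, respectively,

$$\nu_0=\frac{1+3a}{1+a-2a^2},\qquad\nu_1=\frac1{1-a}+\frac a{1+a+2a^2},\qquad\nu_2=\frac{1+a}{1-a+2a^2}.$$

These satisfy $\max(\nu_1,\nu_2)\le\nu_0\le5/2$. For both pairs, (1.3) and (1.4) give the bound $1/(1-2a)$.

**Example 5.1** Let

$$M_1=\begin{pmatrix}1&-a&a\\-a&1&a\\-a&-a&1\end{pmatrix}.$$

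Both blocks are well conditioned, since $\|M_0^{-1}\|=\nu_0$ and $\|M_1^{-1}\|=\nu_2$. However, the configuration $\sigma=(0,0,1)$, $y=(1,1,0)$ satisfies every arc. The corresponding representative has the eigenvector $(1,1,-1)^T$ with eigenvalue $1-2a$. Hence $\beta=1/(1-2a)$, and the bounds of [15] are exact.

**Example 5.2** Let

$$M_1=\begin{pmatrix}1&-a&-a\\a&1&a\\-a&-a&1\end{pmatrix}.$$

The arcs leaving node 2 require $\sigma_1+\sigma_2=\sigma_2+\sigma_3=1$. Those leaving node 1 require $\sigma_1+\sigma_2=\sigma_1+\sigma_3=1+y_1$. These equations are inconsistent, so no configuration satisfies every arc. Indeed, (1.2) gives $\beta=\nu_0\le5/2$.

By Example 5.1, any valid bound that uses only absolute values is at least $1/(1-2a)$ for this pair, and so tends to infinity as $a\to1/2$. The estimates of Section 3 stay bounded. Their numerical constants have not been optimized, and in computations one should take the minimum of the new estimate, (1.3) and (1.4).

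## References

[1] P. Berman and M. Karpinski, "Approximating minimum unsatisfiability of linear equations," Proc. 13th ACM-SIAM Symposium on Discrete Algorithms, pp. 514-516, 2002.

[2] X. Chen and S. Xiang, "Computation of error bounds for P-matrix linear complementarity problems," Math. Programming, vol. 106, pp. 513-525, 2006.

[3] J.-P. Dussault and J.Ch. Gilbert, "Exact computation of an error bound for a generalized linear complementarity problem with unique solution," report hal-03389023, 2021.

[4] G.E. Forsythe and R.A. Leibler, "Matrix inversion by a Monte Carlo method," Math. Tables Other Aids Comput., vol. 4, pp. 127-129, 1950.

[5] M. Fu, "The real structured singular value is hardly approximable," IEEE Trans. Automat. Control, vol. 42, pp. 1286-1288, 1997.

[6] M.R. Garey and D.S. Johnson, Computers and Intractability, Freeman: San Francisco, 1979.

[7] M.S. Gowda and R. Sznajder, "The generalized order linear complementarity problem," SIAM J. Matrix Anal. Appl., vol. 15, pp. 779-795, 1994.

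[8] D. Helmbold, R. Sloan and M.K. Warmuth, "Learning integer lattices," SIAM J. Comput., vol. 21, pp. 240-266, 1992.

[9] D. Koller and N. Megiddo, "Constructing small sample spaces satisfying given constraints," SIAM J. Discrete Math., vol. 7, pp. 260-274, 1994.

[10] X. Li, K. Liu and K. You, "APX-hardness of computing Lipschitz constants for multi-parametric quadratic programs," arXiv:2606.03862, 2026.

[11] R. Mathias and J.-S. Pang, "Error bounds for the linear complementarity problem with a P-matrix," Linear Algebra Appl., vol. 132, pp. 123-136, 1990.

[12] T.J. Schaefer, "The complexity of satisfiability problems," Proc. 10th ACM Symposium on Theory of Computing, pp. 216-226, 1978.

[13] S. Wu and H. Wang, "New error bounds for the extended vertical LCP," arXiv:2202.13036, 2022.

[14] M. Zamani and M. Hladík, "Error bounds and a condition number for the absolute value equations," arXiv:1912.12904.

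[15] C. Zhang, X. Chen and N. Xiu, "Global error bounds for the extended vertical LCP," Comput. Optim. Appl., vol. 42, pp. 335-352, 2009.
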